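\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\word}[1]{\langle #1\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[The L{\o}kka-Zervos problem with a finite horizon]{Counting the switches between rescue and ruin: the L{\o}kka-Zervos problem with a finite horizon}
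\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the dividend problem with optional capital injections and a penalty at ruin over a finite horizon. The surplus is a smooth diffusion with bounded, nondegenerate volatility and a concave drift that is positive at zero and has slope below the discount rate. The L{\o}kka-Zervos dichotomy (always inject or never inject) is replaced by a deterministic calendar of periods with and without rescue. For dividend rates under a concave nondecreasing bound, and a class of concave terminal rewards, we bound the number of switches by the sign changes of one explicit function. An affine terminal reward gives at most three switches. Singular dividends, with the surplus paid out at the horizon, give at most two. Both numbers are attained in the Brownian model. In that model we also show that announcing a change from one affine bound to another can make it optimal to let the firm fail, although it is always rescued under either bound alone.
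\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask what becomes of the L{\o}kka-Zervos dichotomy when the firm faces a deadline. Our starting point is the problem of \cite{MFRS}. Shareholders receive absolutely continuous (AC) dividends at a rate bounded by an affine function of the surplus, may inject capital at a proportional cost, and pay a penalty at ruin. The horizon is infinite, so every visit to zero presents the same decision, and the firm is rescued either always or never. This is no longer so if there is a liquidation date, or a date on which the dividend rules change. The set of dates on which the firm should be rescued could then be complicated. We show, for a class of diffusion models with concave data, that it consists of a few intervals whose number is controlled by the terminal reward.

\subsection{Related literature}

The dichotomy was found by \cite{LZ} for singular dividends in a Brownian model. It was extended to restricted singular dividends by \cite{LL}, and to AC dividends with a concave bound by \cite{RRS}. For affine bounds, \cite{MFRS} give an explicit solution and treat the penalty as a parameter dual to the cost of injections. They identify a regime in which no injection is worthwhile, however cheap, and they plot a curve of bounds along which the shareholders are indifferent. \cite{GMRR} prove the dichotomy for diffusions with a concave drift. When there are downward jumps, the decision also depends on the size of the deficit; see \cite{GK} and \cite{AGLW}. All these papers have an infinite horizon.

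With a finite horizon, the two sides of the dichotomy have been studied separately, for singular dividends in a Brownian model. Injections are excluded in \cite{Gr} and \cite{DE}, and they are mandatory in \cite{FS}. Recently, \cite{XXZ} linked a problem with proactive injections to a Dynkin game and obtained a doubly reflected policy, under regularity assumptions on its boundaries. We know of no earlier result on how the choice between rescue and ruin alternates over time.

That choice leads to a parabolic Signorini problem. For such problems, see \cite{Ath}, who works under a monotonicity condition, and \cite{DGPT} for the regularity theory. Our count rests on Sturm's principle that a one-dimensional parabolic equation creates no sign changes \citep{Mat,Ang}. \cite{Fri} used ideas of this kind for the free boundary of an obstacle problem, and \cite{Tab} counted peaks of solutions through a discretization. The point here is that the choice between rescue and ruin respects Sturm's principle, and that it can be read from a single function of time.

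\subsection{Contributions}

Under Assumption~\ref{ass} below, we:
\begin{itemize}
\item construct an optimal strategy for every horizon, in both the AC and the singular problem, and show that it switches between rescue and no rescue at finitely many deterministic dates (see Theorem~\ref{thm:main});
\item prove that there are at most three switches in the AC problem with an affine terminal reward, and at most two in the singular problem (see Corollary~\ref{cor:three});
\item show that these numbers are attained in the Brownian model, the three switches occurring for parameters under which a firm without a deadline is never rescued (see Theorem~\ref{thm:sharp});
\item show, in the Brownian model, that an announced move along an indifference curve of \cite{MFRS} reverses the rescue decision for a while, if the cost of injections is close to its critical value and on the appropriate side of it (see Theorem~\ref{thm:reform}).
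\end{itemize}
Both features of the model in \cite{MFRS} play a role. The penalty accounts for one of the three switches. The affine bounds give an approximation of the singular problem with uniform estimates.

\subsection{Formulation of the main optimization problem}

Fix a discount rate $q>0$, a cost of injections $\beta>1$ and a penalty $P\geq0$. A strategy $\pi=(L,G)$ consists of cumulative dividends and cumulative injections. These are adapted, nondecreasing, c\`adl\`ag processes with $L_{0-}=G_{0-}=0$. The filtered probability space and its Brownian motion $B$ are part of the strategy. The surplus and the ruin time are
\[
\diff X_s=\mu(X_s)\diff s+\sigma(X_s)\diff B_s-\diff L_s+\diff G_s,\quad X_{0-}=x\geq 0,\qquad \tau=\inf\{s\geq0\mid X_s<0\},
\]
and both controls are constant after $\tau$. In the \emph{AC problem}, $\diff L_s=\ell_s\diff s$ with $0\leq\ell_s\leq F(X_s)$ for a given function $F$. In the \emph{singular problem}, we only ask that $\Delta L_s\leq X_{s-}+\Delta G_s$.

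For a horizon $T$ and a terminal reward $g$, set
\[
J(T,x;\pi)=\E_x\left[\int_{[0,T]}\e^{-qs}(\diff L_s-\beta\diff G_s)-P\e^{-q\tau}\ind_{\tau<T}+\e^{-qT}g(X_T)\ind_{\tau\geq T}\right].
\]
The value $V(T,x)$ is the supremum of $J$ over strategies with $\E_x[G_T]<\infty$. We write $V_\infty(x)$ for the value when $T=\infty$. In that case there is no terminal reward, and we require $\E_x[\int_{[0,\infty)}\e^{-qs}\diff G_s]<\infty$. The letter $t$ will denote the time \emph{remaining} until the horizon.

Define
\[
\cA f=\tfrac12\sigma^2f''+\mu f',\qquad \cH f=(\cA-q)f+F\,(1-f')^+,\qquad \cB f=\min\{f(0)+P,\ \beta-f'(0)\}.
\]
Let $\cC$ be the set of concave functions $f\in C^2([0,\infty))$ with $0\leq f'\leq\beta$ and $f(0)\geq-P$.

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item On $[0,\infty)$, the drift $\mu$ is smooth, concave and Lipschitz, with $\mu(0)>0$ and $\mu'(0)<q$. The volatility $\sigma$ is smooth and positive, and $\sigma,1/\sigma,\sigma',\sigma''$ are bounded.
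\item In the AC problem, $F\in C^1([0,\infty))$ is nonnegative, nondecreasing and concave. Also, $g\in\cC$, $g''$ grows at most linearly, and $\cH g$ changes sign finitely many times.
\item In the singular problem, $g(x)=x$.
\end{enumerate}
\end{assumption}

The shape conditions on $\mu$ and $F$ are those of \cite{GMRR}; we add $\mu(0)>0$ and ask for more regularity. We extend $\mu$ and $\sigma$ to Lipschitz $C^1$ functions on $\reals$, keeping $\sigma$ and $1/\sigma$ bounded. The \emph{Brownian model} is the case of constant $\mu,\sigma>0$. We will use the constants
\[
\gamma=q-\mu'(\infty)>0,\qquad \kappa=\frac{F'(\infty)}{\gamma+F'(\infty)}\in[0,1).
\]
In the Brownian model with $F(x)=Kx+S$, we have $\kappa=K/(q+K)$.

Informally, the solution for $g(x)=x$ and $P>0$ is as follows. Going backward from the deadline, the AC problem has at most four periods:
\begin{itemize}
\item just before the deadline the firm is rescued, since this is cheaper than the penalty;
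\item earlier, it may be left to fail, since too little time remains to recover the cost;
\item earlier still, it may be rescued for the sake of its future earnings;
\item far from the deadline, it may again be left to fail, since the bound on dividends delays the payment of those earnings for too long.
\end{itemize}
The fourth period never occurs in the singular problem.

Section~\ref{sec:step} treats a stationary subproblem and contains the counting argument. Section~\ref{sec:main} solves the main problem. Section~\ref{sec:disc} deals with sharpness and with announced changes of the bound. Two technical proofs are given in the appendices.

\section{A one-step subproblem}\label{sec:step}

For $f\in\cC$ and $\lambda>0$, consider the problem
\begin{equation}\label{step}
\lambda(v-f)=\cH v\quad\text{on }[0,\infty),\qquad \cB v=0.
\end{equation}
This is the HJB equation of the AC problem with reward $f$ at an independent exponential time of rate $\lambda$. Iterating it is Rothe's method, known in finance as randomization of the maturity \citep{Carr}.

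\begin{lemma}\label{lem:step}
Problem~\eqref{step} has a solution $v\in\cC$ with $v(0)\leq\max\{f(0),(\beta\mu(0)+F(0))/q\}$. Every solution in $\cC$ satisfies
\begin{equation}\label{slope}
(\lambda+\gamma)v'(\infty)-F'(\infty)(1-v'(\infty))^+=\lambda f'(\infty).
\end{equation}
In particular, $f'\geq\kappa$ implies $v'\geq\kappa$.
\end{lemma}

\begin{proof}
Fix $R>0$. Let $v_a$ solve the differential equation on $[0,R]$ with $v_a(R)=a$ and $v_a'(R)=0$. For $a>a'$, the difference $d=v_a-v_{a'}$ solves $\frac12\sigma^2d''+kd'=(\lambda+q)d$ for some measurable $k$ with $\mu-F\leq k\leq\mu$. Integrating leftward from $R$ gives $d\geq a-a'$ and $d'(0)\leq-c(a-a')$, where $c>0$ does not depend on $a,a'$. Hence $a\mapsto\cB v_a$ is a continuous increasing bijection of $\reals$. Let $v=v_a$ be such that $\cB v=0$, and put
\begin{equation}\label{z}
z=\tfrac12\sigma^2v''=qv+\lambda(v-f)-\mu v'-F(1-v')^+ .
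\end{equation}
If $\min v<-P$, the minimum is attained at a point of $(0,R]$ where $v'=0$ and $v''\geq0$. This contradicts~\eqref{z}. So $v\geq-P$, and $\cB v=0$ gives $0\leq v'(0)\leq\beta$.

The function $z$ is Lipschitz. With $\Sigma(x)=\exp\int_0^x2\sigma^{-2}(\mu-F\ind_{v'<1})$, differentiation gives, almost everywhere,
\[
(\Sigma z)'=\Sigma\varrho,\qquad \varrho=(\lambda+q-\mu')v'-\lambda f'-F'(1-v')^+ .
\]
On a component of $\{v'>\beta\}$ we have $\varrho>0$, so $\Sigma z$ increases. But $v'=\beta$ at both ends, so $z$ is positive at some point and negative at a later one. Hence there is no such component. Likewise $\{v'<0\}$ is empty, because $\varrho<0$ there.

It follows that $z(R)\leq0$. We also have $z(0)\leq0$: use $v'\leq\beta$ if $v'(0)=\beta$, and use~\eqref{z} if $v(0)=-P$. So $\Sigma z$ vanishes at both ends of any component of $\{z>0\}$, and on such a component $\varrho$ is positive at some point and negative at a later one. However, $\varrho$ is nondecreasing there, because $v'\geq0$ is increasing while $\mu'$, $f'$ and $F'\geq0$ are nonincreasing. Thus $v$ is concave.

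The bound on $v(0)$ follows from $z(0)\leq0$. So $v,v',v''$ are locally bounded uniformly in $R$, and a subsequence converges as $R\to\infty$ to a solution in $\cC$. For any solution in $\cC$, \eqref{z} shows that $z(x)/x$ has a limit. This limit is zero since $v''$ is integrable, which gives~\eqref{slope}. Finally, the left side of~\eqref{slope} is strictly increasing in $v'(\infty)$ and equals $\lambda\kappa$ at $\kappa$.
\end{proof}

We fix one such solution and call it $R_\lambda f$. Let $\varphi(x)=1+x^2$ and $\psi(x)=c+\sqrt{1+x^2}$. Since $\mu(x)\leq\mu(0)+\mu'(0)x$ and $\mu'(0)<q$, we can choose $c,\eta,\lambda_0>0$ such that
\begin{equation}\label{lyap}
\cA\varphi\leq\lambda_0\varphi,\qquad(\cA-q)\psi\leq-\eta\psi .
\end{equation}

\begin{lemma}\label{lem:lobe}
Let $f\in\cC$, $\lambda\geq\lambda_0$, $v=R_\lambda f$ and $w=\cH v$. Let $j\in\{1,-1\}$, $A\geq0$, and let $I$ be a connected component of $\{x\geq0\mid jw>A\psi\}$. If $j=-1$ and $0\in I$, assume that $\cB f=0$. Then $j\cH f>A\psi$ at some point of $I$. Moreover, if $\cB f=0$, then $w(0)w'(0)\geq0$.
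\end{lemma}

\begin{proof}
Recall that $w=\lambda(v-f)$. If $w(0)>0$, then $v(0)>-P$, so $v'(0)=\beta\geq f'(0)$ and $w'(0)\geq0$. If $\cB f=0$, the roles of $v$ and $f$ can be exchanged, so $w(0)<0$ implies $w'(0)\leq0$. This proves the last assertion, and it shows that $jw'(0)\geq0$ if $0\in I$.

Subtracting $\cH f$ from $\cH v$, we find a function $k$ with $\mu-F\leq k\leq\mu$ such that
\[
(\lambda+q)w-\tfrac12\sigma^2w''-kw'=\lambda\cH f .
\]
Put $\chi=A\psi+\varepsilon\varphi$. As $w$ is Lipschitz, for small $\varepsilon>0$ the function $D=jw-\chi$ attains a positive maximum over $I$, say at $x_0$. We have $D'(x_0)=0$ and $D''(x_0)\leq0$. This holds even if $x_0=0$, because then $D'(0)=jw'(0)\geq0$. Since $\chi'\geq0$ and $k\leq\mu$, we get at $x_0$
\[
\lambda j\cH f\geq(\lambda+q)jw-\cA\chi>(\lambda+q)\chi-\cA\chi\geq\lambda A\psi.\qedhere
\]
\end{proof}

To count sign changes, we use the following notation. Consider a function on an interval, a finite sequence, or a finite sequence followed by a function. Its \emph{word} $\word{\cdot}$ is obtained by reading its signs from left to right, deleting zeros and merging repetitions. For example, on $[0,\infty)$ we have $\word{-1,\ x\mapsto1-x}=(-,+,-)$. We write $|\mathsf w|$ for the length of a word, and $\mathsf w\preceq\mathsf w'$ if $\mathsf w$ is a subsequence of $\mathsf w'$. If $f\in\cC$ and $\cH f$ changes sign finitely many times, set
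\begin{equation}\label{W}
\W(f)=\begin{cases}\word{\cH f},&\text{if }\cB f=0,\\ \word{-1,\cH f},&\text{if }\cB f>0.\end{cases}
\end{equation}

\begin{proposition}\label{prop:discrete}
Let $f$ be as in~\eqref{W} and let $\lambda\geq\lambda_0$.
\begin{enumerate}
\item We have $\W(R_\lambda f)\preceq\W(f)$.
\item Suppose that $\cB f=0$ and $|\cH f|\leq A\psi$. Put $f_k=R_\lambda^kf$ and $m_k=f_k(0)+P+f_k'(0)-\beta$. Then, for all $k\geq1$,
\[
|\cH f_k|\leq A\psi\qquad\text{and}\qquad\word{m_1-m_0,\dots,m_k-m_{k-1}}\preceq\W(f).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Points $x_1<\dots<x_n$ at which $w=\cH R_\lambda f$ alternates in sign lie in distinct components of $\{w\neq0\}$. By Lemma~\ref{lem:lobe} with $A=0$, each of these components contains a point where $\cH f$ has the same sign. The only possible exception is a negative component containing $0$ when $\cB f>0$, and it is matched by the initial $-1$ in~\eqref{W}. This proves~(1).

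The bound in (2) follows from Lemma~\ref{lem:lobe} by induction. Put $w_k=\cH f_k$ and $d_k=m_k-m_{k-1}$. Then $\lambda d_k=w_k(0)+w_k'(0)$ and $w_k(0)w_k'(0)\geq0$. So if $d_k\neq0$, the function $w_k$ has the sign of $d_k$ on some interval $(0,\delta)$. Together with (1), this gives
\[
\word{d_1,\dots,d_k,w_k}=\word{d_1,\dots,d_{k-1},w_k}\preceq\word{d_1,\dots,d_{k-1},w_{k-1}}.
\]
By induction, the left side is a subsequence of $\word{w_0}=\W(f)$.
\end{proof}

\section{Solution to the main optimization problem}\label{sec:main}

In Section~\ref{sub:hjb}, we let the step size go to zero and solve the HJB equation of the AC problem. In Section~\ref{sub:sing}, we pass to the singular problem. In Section~\ref{sub:verif}, we identify the solutions with the value functions, and in Section~\ref{sub:final} we prove the main theorem.

\subsection{The HJB equation and the rescue index}\label{sub:hjb}

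Let $Q=(0,\infty)\times[0,\infty)$. We call a continuous function $u$ on $[0,\infty)^2$ \emph{regular} if it is concave in $x$, if $0\leq u_x\leq\beta$, and if its weak derivatives $u_t,u_{xx}$ are bounded on compact subsets of $Q$. By interpolation, $u_x$ is then locally Lipschitz in $x$ and locally $\frac12$-H\"older in $t$ on $Q$. An \emph{AC solution} with terminal reward $g=u(0,\cdot)$ is a regular function such that
\begin{equation}\label{HJB}
u_t=\cH u\quad\text{a.e.},\qquad\cB u(t,\cdot)=0\quad\text{for all }t>0 .
\end{equation}
By interior Schauder estimates, it is of class $C^{1,2}$ on $(0,\infty)^2$.

The \emph{rescue index} and the \emph{dividend threshold} of $u$ are
\[
m(t)=u(t,0)+P+u_x(t,0)-\beta,\qquad b(t)=\inf\{x\geq0\mid u_x(t,x)\leq1\}\in[0,\infty].
\]
The index is continuous on $(0,\infty)$. By the boundary condition, its positive and negative parts are
\begin{equation}\label{mpm}
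m^+(t)=u(t,0)+P,\qquad m^-(t)=\beta-u_x(t,0).
\end{equation}
It thus combines the two tests of \cite{RRS} and \cite{MFRS}, one on the value at zero and one on its slope.

The next two lemmas are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:comp}
Let $\underline u,\overline u$ be continuous on $[0,T]\times[0,\infty)$ with at most quadratic growth, and of class $C^{1,2}$ for $t,x>0$, with $x$-derivatives continuous up to $x=0$ for $t>0$. Suppose that $\underline u_t\leq\cH\underline u$, that $\overline u_t\geq\cH\overline u$, and that $\cB\underline u(t,\cdot)\leq0\leq\cB\overline u(t,\cdot)$ for $t>0$. If $\underline u\leq\overline u$ at $t=0$, then $\underline u\leq\overline u$.
\end{lemma}

\begin{lemma}\label{lem:est}
Let $u$ be an AC solution, and let $\Lambda$ be an upper bound for $\beta$, $P$, $g(0)$ and $F(1-u_x)^+/(1+x)$. Then, with $C$ depending only on $\mu,\sigma,q,\Lambda$,
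\begin{equation}\label{est}
|u|\leq C(1+x),\qquad|u_t|+|u_{xx}|\leq C\,\frac{1+x^2}{t\wedge1}.
\end{equation}
A sequence of AC solutions with a common $\Lambda$ has a subsequence along which $u$ converges locally uniformly on $[0,\infty)^2$, and $u_x$ converges locally uniformly on $Q$. The limit is regular and satisfies~\eqref{est}. If the data $\beta,P,F,g$ converge, the last two locally uniformly, then the limit is an AC solution for the limiting data.
\end{lemma}

\begin{proposition}\label{prop:AC}
There is an AC solution $u$ with terminal reward $g$ such that, with $\W=\W(g)$,
\begin{equation}\label{sturm}
\word{m(t_1)-m(t_0),\dots,m(t_n)-m(t_{n-1})}\preceq\W\qquad\text{whenever }0<t_0<\dots<t_n .
\end{equation}
If $g'\geq\kappa$, then $u_x\geq\kappa$. If $\cB g=0$ and $|\cH g|\leq A\psi$, then $|u_t|\leq A\psi$, the index is continuous on $[0,\infty)$, and $t_0=0$ is allowed in~\eqref{sturm}.
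\end{proposition}

\begin{proof}
Suppose first that $\cB g=0$. By Assumption~\ref{ass}, $|\cH g|\leq A\psi$ for some $A$. Let $f_k=R^k_\lambda g$. Let $u^\lambda$ be equal to $f_k$ at $t=k/\lambda$ and affine in $t$ between these times. On the $k$th time interval, $u^\lambda_t=\cH f_k$. By Proposition~\ref{prop:discrete}, $|u^\lambda_t|\leq A\psi$, and hence $u^\lambda_{xx}$ is locally bounded on $[0,\infty)^2$ uniformly in $\lambda$. Along a sequence $\lambda\to\infty$, both $u^\lambda$ and $u^\lambda_x$ therefore converge locally uniformly on $[0,\infty)^2$. The limit $u$ is regular and satisfies~\eqref{HJB}, and $m(t)=\lim m_{\lfloor\lambda t\rfloor}$ for all $t\geq 0$.

If $m(t_i)\neq m(t_{i-1})$, then for large $\lambda$ there is a $k$ with $\lfloor\lambda t_{i-1}\rfloor<k\leq\lfloor\lambda t_i\rfloor$ such that $m_k-m_{k-1}$ has the sign of $m(t_i)-m(t_{i-1})$. So~\eqref{sturm} follows from Proposition~\ref{prop:discrete}.

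If $\cB g>0$, apply the above to $g_n=R_ng$ for $n\geq\lambda_0$. This is possible because $\cB g_n=0$, the function $\cH g_n=n(g_n-g)$ is Lipschitz, and $\W(g_n)\preceq\W(g)$. Since $\int|g_n''|\leq\beta$ and $g_n(0)$ is bounded, $\cH g_n$ is bounded in $L^1_{\mathrm{loc}}$. Hence $g_n\to g$ in $L^1_{\mathrm{loc}}$, and so locally uniformly. We conclude with Lemma~\ref{lem:est}, as~\eqref{sturm} is preserved under pointwise limits of $m$. In both cases, the bound $u_x\geq\kappa$ comes from Lemma~\ref{lem:step}.
\end{proof}

\subsection{From affine bounds to singular dividends}\label{sub:sing}

A \emph{singular solution} is a regular function $u$ such that $\cB u(t,\cdot)=0$ for $t>0$, such that
\begin{equation}\label{VI}
u_x\geq1,\qquad u_t\geq(\cA-q)u\ \text{ a.e.},\qquad u_t=(\cA-q)u\ \text{ a.e.\ on }\{u_x>1\},
\end{equation}
and whose threshold $b$ is positive, bounded and continuous on $(0,\infty)$. In the singular problem, we set
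\begin{equation}\label{Wsing}
\W=(+)\ \text{ if }P=0,\qquad \W=(-,+)\ \text{ if }P>0 .
\end{equation}

\begin{proposition}\label{prop:sing}
There is a singular solution with $u(0,x)=x$ that satisfies~\eqref{est} and~\eqref{sturm}. If $P=0$, then $m(0+)=1-\beta$.
\end{proposition}

\begin{proof}
Take $F(x)=Kx$, so that $\kappa=K/(\gamma+K)$, and take $g_K(x)=\kappa x$. Let $u^K$ be the solution from Proposition~\ref{prop:AC}. Since $u^K_x\geq\kappa$ and $K(1-\kappa)=\gamma\kappa$, we have
\[
Kx(1-u_x^K)^+\leq\gamma x,\qquad\cH g_K(x)=\kappa\big(\mu(x)-\mu'(\infty)x\big)>0 .
\]
By the first relation, Lemma~\ref{lem:est} applies with a common $\Lambda$ as $K\to\infty$. By the second, $\W(g_K)$ is the word in~\eqref{Wsing}. So a subsequential limit $u$ is regular, has $u(0,x)=x$, and satisfies~\eqref{est}, \eqref{sturm} and the boundary condition. It satisfies~\eqref{VI} because $\kappa\to1$ and because, on a compact subset of $\{u_x>1\}$, we have $u_x^K>1$ for large $K$.

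If $P=0$, then $\cB g_K=0$, and $|\cH g_K|\leq A\psi$ with $A$ independent of $K$. Then $u_t$ and $u_{xx}$ are locally bounded up to $t=0$, which gives $m(0+)=1-\beta$. The properties of $b$ are proved in Appendix~\ref{app:b}.
\end{proof}

\subsection{Verification and long horizons}\label{sub:verif}

Let $u$ be an AC solution or a singular solution. A \emph{calendar} is a relatively closed set $N\subset(0,\infty)$ with
\[
\{m<0\}\subset N\subset\{m\leq0\}.
\]
Given $T$ and $x$, the strategy $\pi^N$ is defined as follows.
\begin{itemize}
\item In the AC problem, pay dividends at the rate $F(X_s)\ind_{X_s\geq b(T-s)}$. In the singular problem, pay $(x-b(T))^+$ at once and then reflect $X$ downward at $b(T-s)$.
\item Reflect $X$ at zero by injections until the first time $\nu<T$ at which $X_\nu=0$ and $T-\nu\in N$. At that time, stop both controls.
\end{itemize}
If there is such a time $\nu$, then $\tau=\nu$ almost surely, because $\sigma(0)>0$. In the AC problem, the reflected process is obtained from the reflected diffusion without dividends by Girsanov's theorem. Novikov's condition holds on short intervals, since $F$ grows at most linearly and the supremum of that diffusion has Gaussian tails. In the singular problem, the process is obtained on $[0,T)$ by Picard iteration, since the Skorokhod map for an interval with continuous, separated endpoints is Lipschitz for the uniform norm \citep{BKR}.

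\begin{lemma}\label{lem:verif}
Let $u$ be an AC solution or a singular solution. Then $u$ is the value function of the corresponding problem with terminal reward $g=u(0,\cdot)$, and $\pi^N$ is optimal for every calendar $N$. Under any optimal strategy, almost surely:
\begin{enumerate}
\item no capital is injected on $\{s<T\mid m(T-s)<0\}$;
\item ruin does not occur on $\{s<T\mid m(T-s)>0\}$;
\item no dividend is paid on $\{s<T\mid X_s<b(T-s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=u_t-(\cA-q)u$. For a strategy $\pi$, put $p_r=\int_0^1u_x(T-r,X_{r-}+y\Delta X_r)\diff y$. We claim that, for $s<T$,
\begin{equation}\label{ito}
\e^{-q(s\wedge\tau)}u(T-s\wedge\tau,X_{s\wedge\tau})=u(T,x)-A_s+\int_{[0,s\wedge\tau]}\e^{-qr}p_r(\diff G_r-\diff L_r)+M_s ,
\end{equation}
where $M$ is a martingale started at zero. In the AC problem, $A_s=\int_0^{s\wedge\tau}\e^{-qr}F(X_r)(1-p_r)^+\diff r$. In the singular problem, $A_s\geq0$, with equality under $\pi^N$.

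To see this, extend $u$ by $u(t,-x)=2u(t,0)-u(t,x)$. Let $u^\varepsilon(t,x)$ be the average of $u(t-t',x-x')$ against a smooth kernel supported in $\{|t'|<\delta,\ \varepsilon<x'<2\varepsilon\}$, where $\delta\leq\varepsilon$. In the singular problem, take $\delta$ so small that $b$ varies by less than $\varepsilon$ over distances $\delta$ near $[T-s,T]$. Apply It\^o's formula to $u^\varepsilon$. The functions $u^\varepsilon$ and $u_x^\varepsilon$ converge locally uniformly, and $|u_x^\varepsilon|\leq\beta$. The function $u^\varepsilon_t-(\cA-q)u^\varepsilon$ is locally bounded uniformly in $\varepsilon$. For $x>2\varepsilon$, it differs from the average of $h$ by $O(\varepsilon)$, locally uniformly. In the AC problem, $h=F(1-u_x)^+$ is continuous. In the singular problem, the average of $h$ is nonnegative, and it vanishes for $2\varepsilon<x\leq b(t)$ by the choice of the kernel. Finally, the time spent by $X$ in $[0,2\varepsilon]$ tends to zero, by the occupation time formula. Letting $\varepsilon\to0$ proves~\eqref{ito}.

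If $\E_x[G_T]<\infty$, then $\sup_{s\leq T\wedge\tau}X_s$ and $L_T$ are integrable, by Gronwall's lemma. Take expectations in~\eqref{ito} and let $s\uparrow T$. A jump of the controls at $T$ brings no gain, since $g'\leq\beta$ and, in the singular problem, $g'\geq1$. By concavity and~\eqref{mpm}, we have $\beta-p_r\geq m^-(T-r)$. Using $\ell_r\leq F(X_r)$ in the AC problem and $p_r\geq1$ in the singular problem, we obtain
\begin{multline}\label{gap}
u(T,x)-J(T,x;\pi)\\
\geq\E_x\left[\int_{[0,T)}\e^{-qr}\big(m^-(T-r)\diff G_r+(p_r-1)^+\diff L_r\big)+\e^{-q\tau}m^+(T-\tau)\ind_{\tau<T}\right].
\end{multline}
Under $\pi^N$, every inequality used is an equality and the right side is zero.

It remains to check that $\E_x[G_T]<\infty$ under $\pi^N$. In the AC problem, this follows from the linear growth of the drift. In the singular problem, $X$ is bounded. Stop at $s\wedge\tau$, or earlier if $L+G$ reaches a large level. Then~\eqref{ito} gives $\E_x\int\e^{-qr}(\beta\diff G_r-\diff L_r)\leq C$, and It\^o's formula for $\e^{-qr}X_r$ gives $\E_x\int\e^{-qr}(\diff L_r-\diff G_r)\leq C$. The constant depends neither on $s$ nor on the level. Since $\beta>1$, adding the two shows that $G_{T-}$, and hence $L_{T-}$, is integrable. We extend the controls continuously to $T$.

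Thus $u$ is the value function and $\pi^N$ is optimal. Assertions (1)--(3) follow from~\eqref{gap}.
\end{proof}

In particular, solutions are unique. So in Lemma~\ref{lem:est}, if the data converge, the whole sequence converges.

We also need a unique continuation theorem of \cite{SS}. Let $D$, $D_t$, $D_x$ and $D_{xx}$ be locally bounded in an open rectangle $I\times I'$, and suppose that $|D_t-\frac12\sigma^2D_{xx}|\leq C(|D|+|D_x|)$ locally, where $\sigma$ is positive and $C^1$. If $D$ vanishes on $I\times I''$ for some nonempty open interval $I''\subset I'$, then it vanishes on $I\times I'$.

\begin{proposition}\label{prop:long}
Let $u$ be the solution in Proposition~\ref{prop:AC} or Proposition~\ref{prop:sing}.
\begin{enumerate}
\item As $t\to\infty$, we have $u(t,\cdot)\to V_\infty$ and $m(t)\to m_\infty:=V_\infty(0)+P+V_\infty'(0)-\beta$.
\item Any time-independent solution is equal to $V_\infty$. In the AC problem, $V_\infty\in\cC$, $\cH V_\infty=0$ and $\cB V_\infty=0$.
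\item If $m=0$ on a nonempty open interval $I$, then $u(t,\cdot)=V_\infty$ for $t\in I$, and $m_\infty=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $u$ be any solution. Truncating an infinite-horizon strategy at $T$ and using $g\geq-P$, we get $\liminf_{T\to\infty}u(T,x)\geq V_\infty(x)$. Conversely, follow $\pi^N$ until $T$ and do nothing afterward. This gives
\[
V_\infty(x)\geq u(T,x)-\E_x\big[\e^{-qT}(g(X_T)+P)\ind_{\tau\geq T}\big]\geq u(T,x)-C\e^{-\eta T}\psi(x).
\]
The last step holds because $\e^{-(q-\eta)s}\psi(X_s)$ is a supermartingale up to $\tau$, by~\eqref{lyap}, $\psi'\geq0$ and $\psi'(0)=0$. Hence $u(T,\cdot)\to V_\infty$, and a time-independent solution must be $V_\infty$. By~\eqref{est}, $u_x$ converges as well, which proves (1). Lemma~\ref{lem:est}, applied to the shifts $u(n+\cdot,\cdot)$, completes the proof of~(2).

For (3), let $f$ solve $\cH f=0$ in the AC problem, or $(\cA-q)f=0$ in the singular problem, with $f(0)=-P$ and $f'(0)=\beta$. By~\eqref{mpm}, both $D=u-f$ and $D_x$ vanish on $I\times\{0\}$. Extend $D$ by zero to $x<0$. In the AC problem, unique continuation gives $u(t,\cdot)=f$ for $t\in I$. In the singular problem, we apply it in thin rectangles below the graph of $b$ and get $u(t,\cdot)=f$ on $[0,b(t)]$. Then $b(t)$ is the first point at which $f'=1$, and $u_x=1$ beyond it. In both cases $u(t,\cdot)$ does not depend on $t\in I$. It therefore defines a time-independent solution, and we conclude by~(2).
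\end{proof}

\begin{remark}\label{rem:beta}
The sign of $m_\infty$ is the infinite-horizon dichotomy. Consider the Brownian model with an affine bound. Let $V_d$ be the infinite-horizon value without injections, and let $\beta^*=V_d'(0)$. \cite{MFRS} show that $V_\infty=V_d$ if $\beta\geq\beta^*$. If $\beta<\beta^*$, they show that always injecting is optimal and that $V_\infty(0)>-P$. Hence $m_\infty=\beta^*-\beta$ in the first case, and $m_\infty>0$ in the second.
\end{remark}

\subsection{The optimal calendar}\label{sub:final}

We can now state the main result. The word $\W$ is $\W(g)$ from~\eqref{W} in the AC problem, and it is given by~\eqref{Wsing} in the singular problem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the value function $V$ is the unique AC solution, respectively singular solution, with terminal reward $g$. Its rescue index $m$ has the following properties.
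\begin{enumerate}
\item The word $\word m$, with its first letter removed, is a subsequence of $\W$. In particular, the number $n$ of sign changes of $m$ is at most $|\W|$.
\item There are $0=t_0<t_1<\dots<t_n<t_{n+1}=\infty$, independent of $T$ and $x$, such that $m$ is alternately nonnegative and nonpositive on the intervals between them. It is optimal to pay dividends at the threshold $b(T-s)$, to reflect the surplus at zero while $T-s$ is in an interval of the first kind, and to inject nothing while it is in an interval of the second kind.
\item Every optimal strategy makes these switches. More precisely, let $x>0$, let $\pi$ be optimal, and let $I\subset(0,T)$ be a nonempty open interval. If $m(T-\cdot)>0$ on $I$, then during $I$ injections have positive probability and ruin has probability zero. If $m(T-\cdot)<0$ on $I$, the reverse holds.
\item If $m_\infty\neq0$, then $m$ has finitely many zeros, and the last letter of $\word m$ is the sign of $m_\infty$.
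\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Propositions~\ref{prop:AC} and~\ref{prop:sing} and Lemma~\ref{lem:verif}.

(1) If $m$ alternates in sign at $r_0<\dots<r_k$, then $m(r_i)-m(r_{i-1})$ has the sign of $m(r_i)$. Now apply~\eqref{sturm}.

(2) Choose a zero $t_i$ of $m$ at each change of sign. The union of the closed intervals of the second kind is a calendar, so Lemma~\ref{lem:verif} applies.

(3) By Lemma~\ref{lem:verif}, it suffices to show that, with positive probability, there is an injection or ruin during $I$. We may assume that $I=(s_1,s_2)$ with $0<s_1<s_2<T$. We use the following consequence of Girsanov's theorem and a time change. A Brownian integral whose integrand is bounded above and away from zero stays uniformly close to any given linear path with positive conditional probability.

Let $\delta=x$ in the AC problem, and $\delta=x\wedge\min_{[T-s_1,T]}b$ in the singular problem. By Lemma~\ref{lem:verif}(3), up to time $s_1$ no downward jump of $X$ ends below $\delta$, and in $[0,\delta)$ the drift of $X$ is at least $-c$ for some constant $c$. If $\int_0^s\sigma(X_r)\diff B_r$ stays within $\delta/3$ of $cs$ on $[0,s_1]$, then $X$ cannot descend from $\delta$ to $0$. So $\p_x(\tau>s_1)>0$. On this event, if there is neither injection nor ruin during $I$, then for $s\in I$
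\[
0\leq\e^{-qs}X_s\leq X_{s_1}+\mu(0)T+\int_{s_1}^s\e^{-qr}\sigma(X_r)\diff B_r .
\]
Given the past at time $s_1$, this fails with positive probability.

(4) By Proposition~\ref{prop:long}, $m$ tends to $m_\infty$ and vanishes on no interval. Given $k\geq2$ zeros, insert between any two consecutive ones a point where $m\neq0$. The increments of $m$ along the resulting sequence change sign at least $k-1$ times. So $k\leq|\W|$, by~\eqref{sturm}.
\end{proof}

Words are read backward from the deadline, with $+$ for rescue and $-$ for no rescue.

\begin{corollary}\label{cor:three}
Under Assumption~\ref{ass}, the AC problem with an affine terminal reward has at most three switches, and the singular problem has at most two. More precisely, if $g(x)=\alpha x$ with $0\leq\alpha\leq1$, then $\word m$ is a nonempty initial segment of the following word:
\[
\begin{array}{l|c|c}
 & P=0 & P>0\\ \hline
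\text{AC problem, }\alpha>\kappa & (-,+,-) & (+,-,+,-)\\
\text{AC problem, }\alpha\leq\kappa & (-,+) & (+,-,+)\\
\text{singular problem} & (-,+) & (+,-,+)
\end{array}
\]
\end{corollary}

\begin{proof}
If $g(x)=\alpha x+c$, then
\[
\cH g(x)=\alpha(\mu(x)-qx)+(1-\alpha)^+F(x)-qc
\]
is concave. Hence $\W(g)\preceq(-,+,-)$, and Theorem~\ref{thm:main}(1) gives at most three switches.

Now let $c=0$ and $\alpha\leq1$. Then $\cH g(0)\geq0$, so $\word{\cH g}\preceq(+,-)$. If $\alpha\leq\kappa$, the slope of $\cH g$ at infinity is $(1-\alpha)F'(\infty)-\alpha\gamma\geq0$, so $\word{\cH g}\preceq(+)$. Also, $\cB g=0$ if and only if $P=0$. This bounds $\W$ in the AC problem, and~\eqref{Wsing} gives it in the singular problem. It remains to find the first letter of $\word m$. If $P=0$, then $m(0+)=g'(0)-\beta<0$. If $P>0$, then $m^+(t)=V(t,0)+P\to P$ as $t\downarrow0$.
\end{proof}

For instance, take the problem of \cite{LZ} itself, which is singular with $P=0$, and add a deadline. By~\eqref{sturm}, $m$ is nondecreasing. If $m_\infty\leq0$, never injecting is optimal for every horizon. If $m_\infty>0$, the firm is rescued until a fixed time $t_1$ before the deadline, and never afterward.

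\section{Sharpness, sensitivity and discussion}\label{sec:disc}

The two theorems of this section concern the Brownian model.

\subsection{Every word in Corollary~\ref{cor:three} occurs}

\begin{theorem}\label{thm:sharp}
In the Brownian model, the following statements hold for all $\beta$ close enough to~$1$.
\begin{enumerate}
\item Let $F(x)=Kx+S$ with $K,S\geq0$ not both zero, let $g(x)=x$, and let $\omega=q^2/(\mu K+qS)$. Suppose that
\begin{equation}\label{vol}
\tfrac12\sigma^2\omega^2\geq(\mu-S)\omega+q .
\end{equation}
Then $\word m=(-,+,-)$ for $P=0$, and $\word m=(+,-,+,-)$ for all small enough $P>0$.
\item In the singular problem, $\word m=(-,+)$ for $P=0$, and $\word m=(+,-,+)$ for all small enough $P>0$. The same holds in the AC problem with $F(x)=Kx$ and $g(x)=\kappa x$, if $K$ is large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P=0$ and $g(x)=x$. Start from zero, pay no dividends, and reflect at zero. By It\^o's formula, this strategy yields
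\[
\E_0\left[\int_0^T\e^{-qs}(\mu-qX_s)\diff s\right]-(\beta-1)\,\E_0\left[\int_0^T\e^{-qs}\diff G_s\right].
\]
Fix $T$ so small that the first term is positive. For $\beta$ close to $1$ we get $V(T,0)>0$, that is, $m(T)>0$, in both problems. The functions $u^K$ in the proof of Proposition~\ref{prop:sing} converge to the singular value function, by uniqueness, so $u^K(T,0)>0$ for large $K$. With Corollary~\ref{cor:three}, this proves (2) for $P=0$.

For (1) with $P=0$, it remains to show that $m_\infty<0$. Let $f(x)=\kappa x+(1-\kappa)(1-\e^{-\omega x})/\omega$. Then $f(0)=0$ and $0\leq f'\leq f'(0)=1$. By~\eqref{vol},
\[
\cH f(x)=-\frac{1-\kappa}{\omega}\,\e^{-\omega x}\left(\tfrac12\sigma^2\omega^2-(\mu-S-Kx)\omega-q\right)\leq0 .
\]
By Lemma~\ref{lem:comp}, the solution with terminal reward $0$ stays below $f$. Hence $0\leq V_\infty\leq f$, so $V_\infty(0)=0$ and $V_\infty'(0)\leq1$. This gives $m_\infty\leq1-\beta<0$.

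Finally, let $P\downarrow0$. By Lemma~\ref{lem:est}, the index converges pointwise on $(0,\infty)$ to the index for $P=0$. For small $P>0$, its word therefore contains the word for $P=0$. It also begins with $+$, and Corollary~\ref{cor:three} allows no further letter.
\end{proof}

Condition~\eqref{vol} holds for all large $\sigma$. With $P=0$, it places the firm in the regime of \cite{MFRS} in which no injection is made over an infinite horizon, whatever $\beta>1$. A deadline releases the cash held back by the bound, and this can make a rescue worthwhile.

\subsection{An announced change of \texorpdfstring{$K$}{K} and \texorpdfstring{$S$}{S}}

Suppose that the bound $F(x)=Kx+S$ is to be replaced at date $T$ by $\tilde F(x)=\tilde Kx+\tilde S$. The terminal reward is then $g=\tilde V_\infty$, the infinite-horizon value under $\tilde F$. Fix $P\geq0$, and write $\beta^*(K,S)$ for the critical cost in Remark~\ref{rem:beta}.

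\begin{theorem}\label{thm:reform}
In the Brownian model, an announced change of the affine bound produces at most two switches. Suppose in addition that the two bounds are distinct and have the same critical cost $\beta^*>1$. Then $K\neq\tilde K$, and there is an $\varepsilon>0$ with the following properties.
\begin{itemize}
\item If $K>\tilde K$ and $\beta^*-\varepsilon<\beta<\beta^*$, then $\word m=(+,-,+)$. The firm is always rescued under either bound alone, but it is left to fail during a period before the change.
\item If $K<\tilde K$ and $\beta^*<\beta<\beta^*+\varepsilon$, then $\word m=(-,+,-)$. The firm is never rescued under either bound alone, but it is rescued during a period before the change.
\end{itemize}
These periods lie within $(0,T)$ once $T$ is large enough.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:long}(2) for $\tilde F$, we have $g\in\cC$, $\cB g=0$ and
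\[
\cH g=(F-\tilde F)(1-g')^+ .
\]
So Assumption~\ref{ass} holds. We have $\W\preceq(-,+)$ if $K>\tilde K$, $\W\preceq(+,-)$ if $K<\tilde K$, and $|\W|\leq1$ if $K=\tilde K$. This proves the first claim.

Equation~\eqref{slope} for $\tilde F$, with $v=f=g$, gives $g'(\infty)<1$. Hence $\cH g\not\equiv0$ if the bounds are distinct. Let $\beta=\beta^*$. Then $m(0)=0=m_\infty$, by Remark~\ref{rem:beta}. If $m$ were identically zero, Proposition~\ref{prop:long}(3) would give $g=V_\infty$, and so $\cH g\equiv0$. Thus $m(r)\neq0$ for some $r>0$. Apply~\eqref{sturm} to the times $0$, $r$ and a large $r'$. If $m(r)<0$, then $(-,+)\preceq\W$, so $K>\tilde K$. If $m(r)>0$, then $(+,-)\preceq\W$, so $K<\tilde K$.

The value $\tilde V_\infty(x)$ is a finite supremum of affine functions of $\beta$, so it is continuous in $\beta>1$. By Lemma~\ref{lem:est}, $m(r)$ keeps its sign for $\beta$ near $\beta^*$. On the other hand, $m(0)$ and $m_\infty$ both have the sign of $\beta^*-\beta$. As there are at most two switches, the result follows.
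\end{proof}

\begin{remark}
Such pairs of bounds exist. By Lemma~\ref{lem:est} and Proposition~\ref{prop:long}(2), $m_\infty$ is continuous in $(K,S)$. Taking $\beta$ large in Remark~\ref{rem:beta}, we see that $\beta^*$ is continuous too. It exceeds $1$ whenever the dividend threshold of $V_d$ is positive, for example if $K=0$ and $2\mu S>q\sigma^2$ \citep{AT,MFRS}. Finally, a continuous real function on a nonempty open subset of the plane is never injective.
\end{remark}

\subsection{Discussion}

For a fixed terminal reward, the definition of $J$ shows that $V+P$ is nondecreasing in $P$ and in $F$, and nonincreasing in $\beta$. By~\eqref{mpm}, the set $\{m>0\}$, on which rescue is strictly optimal, grows with the penalty and with the bound, and it shrinks as injections become more expensive. Corollary~\ref{cor:three} limits the shapes it can take along the way.

We leave two questions open. When $m_\infty=0$, the bound on the number of switches holds, but we have not excluded that $m$ vanishes on an interval. Also, Lemma~\ref{lem:lobe} uses the locality of the generator, so our argument does not cover a surplus with jumps.

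\appendix

\section{Comparison and a priori estimates}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The difference $d=\underline u-\overline u$ satisfies $d_t\leq\frac12\sigma^2d_{xx}+(|\mu|+F)|d_x|-qd$. Let $\chi=\e^{Ct}(1+(x-1)^4)$, with $C$ so large that $\chi_t>\frac12\sigma^2\chi_{xx}+(|\mu|+F)|\chi_x|$. If $d$ is positive somewhere, then for small $\varepsilon>0$ the function $d-\varepsilon\chi$ attains a positive maximum, at a point with $t>0$. The two differential inequalities exclude $x>0$. At $x=0$ we would have $\underline u>\overline u\geq-P$, so $\underline u_x\geq\beta\geq\overline u_x$. Since $\chi_x(t,0)<0$, this gives $(d-\varepsilon\chi)_x>0$, which is impossible at a maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By concavity, $u_t\leq\beta\mu^+-qu+\Lambda(1+x)$. Integrating in $t$ and letting $x\downarrow0$ bounds $u(t,0)$ from above. Since $u\geq-P$, we get $|u|\leq C(1+x)$ and $u_t\leq C(1+x)$.

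For the lower bound on $u_t$, we compare $u$ with a rescaled copy of itself, in the spirit of \cite{BC}. The scaling is chosen to preserve the boundary condition. Let $\rho=1-\delta\in[\frac12,1)$ and $y(x)=\int_0^x1/\sigma$. Define $\xi(x)=y^{-1}(\rho y(x))$ and $k(x)=\sigma(\xi(x))/\sigma(x)$. Then $\xi'=\rho k$ and $k'=k\,(\rho\sigma'(\xi)-\sigma'(x))/\sigma(x)$. Assumption~\ref{ass} gives
\[
0\leq x-\xi\leq C\delta x,\qquad|k-1|\leq C\delta x,\qquad|k'|\leq C\delta(1+x).
\]
Let $U$ and $p$ be the values of $u$ and $u_x$ at $(\rho^2t,\xi(x))$, and put $\tilde u(t,x)=\rho^{-1}(U+P)-P$. Then $\tilde u_x=kp$. The second-order terms cancel in the following computation:
\begin{align*}
\tilde u_t-(\cA-q)\tilde u&=\rho F(\xi)(1-p)^++\left(\rho\mu(\xi)-k\mu(x)-\tfrac12\sigma^2k'\right)p+q(\tilde u-\rho U)\\
&\leq F(x)(1-p)^++C\delta\varphi .
\end{align*}
Only the monotonicity of $F$ was used here.

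Let $\underline u=\tilde u-M\delta\e^{Mt}\varphi$. For $M$ large, depending only on $\mu,\sigma,q,\Lambda$, we have $\underline u_x\leq p$ and $\underline u(0,\cdot)\leq g$, and~\eqref{lyap} gives $\underline u_t\leq\cH\underline u$. If $\underline u(t,0)>-P$, then $u(\rho^2t,0)>-P$, and so $\underline u_x(t,0)=\beta$. By Lemma~\ref{lem:comp}, for $t\leq1$,
\[
u(t,x)\geq\underline u(t,x)\geq u(\rho^2t,x)-C\delta\varphi(x).
\]
Letting $\delta\downarrow0$ gives $tu_t\geq-C\varphi$. For $t>1$, apply this to the solution $u(t-1+\cdot,\cdot)$. The bound on $u_{xx}$ now follows from the equation, and~\eqref{est} is proved.

Since $\int|u_{xx}|\diff x\leq\beta$, the equation also bounds $\int_0^R|u_t|\diff x$ uniformly in $t>0$, for each $R$. Together with $|u_x|\leq\beta$, this makes $u$ locally $\frac12$-H\"older in $t$ up to $t=0$, with constants depending only on $\mu,\sigma,q,\Lambda$ and $R$. The remaining assertions follow from the Arzel\`a-Ascoli theorem and weak convergence of $u_t$ and $u_{xx}$.
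\end{proof}

\section{The dividend barrier in the singular problem}\label{app:b}

Let $u$ be the limit constructed in the proof of Proposition~\ref{prop:sing}, and let $v=u_x-1$. The function $v$ is continuous on $Q$, is nonincreasing in $x$, and takes values in $[0,\beta-1]$. So $\{v>0\}=\{x<b(t)\}$, and $b$ is lower semicontinuous. In the interior of this set, $u$ is smooth.

\medskip\noindent\emph{The barrier is positive.} Let $d=u-(x-P)\geq0$. If $b(t_0)=0$, the boundary condition gives $u(t_0,0)=-P$, so $d(t_0,\cdot)=0$. By~\eqref{VI}, we have $d_t\geq(\cA-q)d+\mu(0)/2$ for $x$ in some interval $(0,x_1)$. Let $D(t)$ be the integral of $d(t,\cdot)$ against a smooth probability density with compact support in $(0,x_1)$. Integration by parts shows that $D'\geq\mu(0)/4$ near $t_0$. As $D(t_0)=0$, this contradicts $D\geq0$.

\medskip\noindent\emph{The barrier is bounded.} Let $\cA_1f=\frac12\sigma^2f''+(\mu+\sigma\sigma')f'$ and $\eta_0=q-\mu'(0)>0$. Where $v>0$ and $x>0$, we have $v_t\leq\cA_1v-\eta_0$. For $R>0$, let $\zeta_R\geq0$ solve $\cA_1\zeta_R=\eta_0/2$ on $[0,\infty)$ with $\zeta_R(R)=\zeta_R'(R)=0$. Then
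\[
\zeta_R'(x)=\int_R^x\frac{\eta_0}{\sigma^2(z)}\exp\left(\int_x^z\frac{2(\mu+\sigma\sigma')}{\sigma^2}\right)\diff z,\qquad|\zeta_R'(x)|\geq c\min\left\{|x-R|,\frac1{1+x}\right\},
\]
with $c>0$ independent of $R$. In particular, $\zeta_R(x)\to\infty$ as $x\to\infty$, and $\zeta_R(0)\to\infty$ as $R\to\infty$.

By the differential inequality, $v-\zeta_R$ cannot attain a positive maximum over $[s,t]\times[x_0,\infty)$ away from the sides $\{s\}\times[x_0,\infty)$ and $[s,t]\times\{x_0\}$. Take $s=x_0=0$, and take $R$ with $\zeta_R(0)>\beta-1$. By concavity, $v(t,x)\to0$ as $t\downarrow0$, locally uniformly in $x>0$. Hence $v\leq\zeta_R$, and so $b\leq R$.

\medskip\noindent\emph{The barrier is continuous.} Let $\varepsilon>0$, and let $s<t$ belong to a compact subset of $(0,\infty)$. Apply the same comparison with $x_0=b(s)$ and $R=x_0+\varepsilon$. Here $\zeta_R(x_0)$ is bounded below by a positive constant independent of $s$, while $v(\cdot,x_0)$ is uniformly small on $[s,t]$ when $t-s$ is small. Hence $b(t)\leq b(s)+\varepsilon$ whenever $t-s$ is small enough. With lower semicontinuity, this shows that $b$ is right-continuous and has left limits $b(t-)\geq b(t)$.

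Suppose that $b(t)<x_2<b(t-)$. Then $u_t=(\cA-q)u$ in a rectangle $(t-\delta,t)\times(0,x_2)$, and interior estimates show that $u$ is smooth up to the side $\{t\}\times(0,x_2)$. The function $z=\frac12\sigma^2u_{xx}\leq0$ satisfies
\[
z_t=\tfrac12\sigma^2(z+\mu u_x-qu)_{xx}\leq\tfrac12\sigma^2z_{xx}+c_1z_x+c_2z
\]
with locally bounded $c_1,c_2$, because $\mu''u_x\leq0$. It vanishes on $\{t\}\times(b(t),x_2)$. By the strong maximum principle, it vanishes in the whole rectangle. Then $u_x(t,0)=u_x(t,x_2)=1$, which contradicts $b(t)>0$. So $b$ is continuous.

\end{document}
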